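# Tight Regret Bounds for Action-Centered Causal Bandits with Misspecified Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that allocates $K$ promotions seldom has a correct model of the baseline outcome or of the treatment effects. Action-centering removes the need for the first model. We determine what it then costs when the second, a $d$-dimensional linear model, is wrong by $\varepsilon$. For this problem Lin, Yang, and Mo prove regret $\widetilde O(Kd\sqrt T+\sqrt{Kd}\,\varepsilon T)$ at a fixed budget rate.

Their algorithm is *certified*: it stops randomizing only after identifying the best action. For $2\le K\le d/2$, a slack budget, and long horizons, we prove that the optimal regret of certified algorithms is
$$\widetilde\Theta\big(\sqrt{KdT}+\sqrt{Kd\,\varepsilon}\;T^{3/4}+\sqrt d\,\varepsilon T\big).$$
The middle term is absent when the baseline is known. Thus an arbitrary baseline can raise regret by a factor $K^{1/4}$, whatever estimator or confidence set is used.

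Without certification, the baseline costs only logarithmic factors. For budgets $Kd^2\le B\le T/2$, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{KdB}+\varepsilon B+\min\Big\{\sqrt d\,\varepsilon B,\ \sqrt{\varepsilon BK\sqrt{dT}}\Big\}\Big)$$
for both known and arbitrary baselines. The upper bound respects the budget on every path and uses comparisons against a small random set of reference actions.

## 1 Introduction

Promotion systems decide which offer, if any, each arriving user receives from a limited budget. The mean outcome splits into a baseline and a conditional average treatment effect (CATE),
$$\mathbb E[Y\mid X=x,A=a]=f(x)+\tau_a(x).$$
Only the CATE matters for the decision, and a randomized comparison of two actions measures a CATE difference without any model of $f$.

Lin, Yang, and Mo [1] build a budgeted bandit algorithm on this fact. It keeps an active set that contains the best action and randomizes within that set until one action remains. Suppose each of the $K$ CATEs is within $\varepsilon$ of a linear function of $d$ features. Their Theorem F.2 then gives, at a fixed budget rate,
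$$R(T)=\widetilde O\big(Kd\sqrt T+\sqrt{Kd}\,\varepsilon T\big).\tag{1}$$

The factor $\sqrt K$ in the last term has a structural source. With a known baseline, each action has its own regression, and approximation error is amplified by at most $\sqrt d$. With an unknown baseline, only differences between actions are informative, so the $K$ regressions are coupled. We ask whether this coupling must be paid for. The answer is yes for algorithms that certify their decisions, and no in general.

We prove three results.

(1) A lower bound for all certified algorithms, with a matching algorithm (Theorem 1). An arbitrary baseline adds the term $\sqrt{Kd\,\varepsilon}\,T^{3/4}$. Consequently, a certified guarantee $U\sqrt T+\alpha\varepsilon T$ needs $U\alpha=\widetilde\Omega(Kd)$. If the first term of (1) is improved to the optimal $\sqrt{KdT}$, the factor $\sqrt{Kd}$ in the second cannot be improved.

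(2) A lower bound for all budget-feasible algorithms (Theorem 2(a)). At a fixed budget, more traffic increases the amplification of $\varepsilon$, up to $\sqrt d$.

(3) An uncertified algorithm that attains this bound under an arbitrary baseline (Theorem 2(b)). It improves both terms of (1), to at most $\widetilde O(\sqrt{KdB}+\sqrt d\,\varepsilon B)$.

## 2 Related Work

Action-centered and semiparametric bandits originate with Greenewald et al. [2] and Krishnamurthy et al. [3]. Kim et al. [4] sharpen the dimension dependence for fixed actions and exactly linear effects. Carranza et al. [5] allow misspecified effects but no budget. In our model their bound is $\widetilde O(K\sqrt{dT}+\sqrt K\,\varepsilon T)$.

Du et al. [6] and Lattimore et al. [7] use nearly orthogonal vectors to show that a uniform error can be amplified by the square root of the dimension. The latter also distinguish estimating every reward from finding one good action, which parallels our two algorithm classes. Without a baseline, Takemura et al. [8] obtain $\widetilde O(\sqrt{DT}+\sqrt D\,\varepsilon T)$ in dimension $D$, which here is $Kd$. Regression reductions have amplification $\sqrt K$ [9], with a lower bound for a restricted algorithm class under average misspecification [10].

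Bandits with knapsacks [11] have contextual versions based on policy classes [12] and on regression [13]. Policy-class methods need no reward model, but their statistical term for linear rules is of order $K\sqrt{dT}$.

We borrow several tools: layered elimination [15,16], inverse-gap sampling [17], the comparison of true and estimated policy regret [18,19], minimum-distance selection [20], the Gaussian shift argument behind the dual Sudakov inequality [21], first elements under a random order [22], and the averaging argument for bandit lower bounds [23]. Balanced duels and the bounded price queue appear in [1].

Apart from [1], the closest work in technique is by Jin [14]. For exactly linear rewards and adaptively chosen menus, that paper finds a factor $K^{1/4}$ and attains it by importance-weighted aggregation of corrected ridge estimates. Our second algorithm also selects among corrected ridge estimates. Our factor $K^{1/4}$ has a different cause: contexts are i.i.d., and the factor vanishes if either the baseline or the misspecification is removed. To our knowledge, the baseline construction in Section 5.1 and the comparison trees in Section 4.2 are new.

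## 3 Problem Setting

### 3.1 Approximately Linear CATEs

The actions are the control $0$ and the priced actions $1,\dots,K$. The learner knows a feature map $\phi:\mathcal X\to\mathbb R^d$, the costs, the budget $B$, the horizon $T$, and, as in [1], the bound $\varepsilon$. It does not know the context law and has no offline log. In round $t$ it sees $X_t$, draws $A_t$ from a law $\pi_t$, and observes $Y_t=Y_t(A_t)$.

**Assumption 1 (i.i.d. bounded outcomes).** The tuples $(X_t,Y_t(0),\dots,Y_t(K))$ are i.i.d., with $Y_t(a)=f(X_t)+\tau_a(X_t)+\xi_t(a)$. Here $\tau_0=0$, $\mathbb E[\xi_t(a)\mid X_t]=0$, and $|f|,|\tau_a|,|\xi_t(a)|\le1$.

**Assumption 2 (Costs).** $c(x,0)=0$, and $c(x,a)\in[c_{\min},1]$ for $a\ne0$, where $c_{\min}>0$.

**Assumption 3 (Approximate linearity).** $\|\phi(x)\|_2\le1$, and some stacked vector $\theta=(\theta_1,\dots,\theta_K)$ with $\|\theta\|_2\le1$ satisfies $|\tau_a(x)-\phi(x)^\top\theta_a|\le\varepsilon$ for all $x,a$. We set $\theta_0=0$.

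Let $\mathcal I_\varepsilon$ be the class of these instances. Let $\mathcal I^0_\varepsilon$ be the subclass with $f\equiv0$, which represents a known baseline. Throughout,
$$d\ge2,\qquad Kd^2\le B\le T,\qquad 0\le\varepsilon\le(Kd)^{-1/2}.$$
For larger $\varepsilon$, the bound (1) is vacuous. We write $L=\log T$, $\rho=B/T$, and $\phi_t=\phi(X_t)$. The symbols $C$ and $c_0$ denote large and small positive constants that depend only on $c_{\min}$ and may change between occurrences.

### 3.2 Budget and Regret

Algorithms must satisfy $\sum_tc(X_t,A_t)\le B$ on every path. Let $\Pi$ be the set of randomized policies with expected cost at most $\rho$. For a score function $s(x,a)$, put $V_s(\pi)=\mathbb E_{X,A\sim\pi}\,s(X,A)$. Expected regret against the fluid linear program is
$$R(T)=T\sup_{\pi\in\Pi}V_\tau(\pi)-\mathbb E\sum_{t=1}^T\tau_{A_t}(X_t).$$

### 3.3 Certified Algorithms

To separate certification from pacing, we study it at $B=T$, where the budget never binds.

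**Definition.** Let $\kappa_0\in(0,1/2]$. An algorithm is *$\kappa_0$-certified* for a class if the following holds with probability at least $9/10$ on every instance of the class: for all $t$ and $a$, if $\pi_t(a)>1-\kappa_0$, then $a$ maximizes $\tau_a(X_t)$.

This covers the design of [1], started at price zero. Their active set contains the best action on the confidence event. Write $z(a)=\mathbf e_a\otimes\phi_t$ and $z(0)=0$, and let $\operatorname{diam}$ be the diameter of the active set in their norm. For any active $a$, their coverage condition (Assumption 8) gives
$$\kappa_0\operatorname{diam}^2\le\mathbb E\|z(A_t)-\mathbb Ez(A_t)\|^2\le\mathbb E\|z(A_t)-z(a)\|^2\le(1-\pi_t(a))\operatorname{diam}^2.$$
When $\phi_t\neq0$, a probability above $1-\kappa_0$ therefore forces a singleton active set.

## 4 Algorithms

A *duel* of $a$ against $b$ plays each with probability $1/2$. It records $D_t=2Y_t$ if $a$ was played and $D_t=-2Y_t$ otherwise. Then $|D_t|\le6$, and the conditional mean of $D_t$ is $\tau_a(X_t)-\tau_b(X_t)$.

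### 4.1 Grouped Elimination

The certified algorithm limits how many actions share a regression. Split the priced actions into $\lceil K/G\rceil$ groups of size at most $G$, and add the control to the first group. For each level $j\le j_*$ and each unordered pair of groups, possibly equal, keep a ridge regression of $D_t$ on $z(a)-z(b)$ with regularizer $2I$. Its dimension is at most $2Gd$.

Let $\hat\mu_j(a,b)$ and $w_j(a,b)=\|z(a)-z(b)\|_{V^{-1}}$ be the prediction and width from the relevant regression, whose Gram matrix is $V$. For a large constant $C_0$, put
$$\omega_j=C_0\sqrt L\,\big(2^{-j}+\varepsilon\sqrt{Gd}\big).$$

**Algorithm 1 (one round).** Let $\mathcal B^1$ contain all actions. For $j=1,2,\dots$, take the first applicable step.

1. If $\mathcal B^j$ is a singleton, play its action and end the round.
2. If some $a,b\in\mathcal B^j$ have $w_j(a,b)>2^{-j}$, duel them, store the result at level $j$, and end the round.
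3. If $j=j_*$, duel two members of $\mathcal B^j$, discard the result, and end the round.
4. Set $\mathcal B^{j+1}=\{a\in\mathcal B^j:\hat\mu_j(b,a)\le\omega_j\text{ for all }b\in\mathcal B^j\}$. If this set is empty, keep $\mathcal B^j$.

In both algorithms, all ties and free choices follow a fixed deterministic rule.

### 4.2 Comparison Trees

The second algorithm runs in epochs. An epoch receives a length $n$, an accuracy $\delta\le1$, and a score $s$ with $|s|\le4$ and $s(\cdot,0)=0$. Put
$$J=\lceil\log_2(K+1)\rceil,\qquad\nu=1/(160J),\qquad\beta=C_0\sqrt L.$$
Draw a uniformly random order of the $K+1$ actions. For $1\le k\le J$, the *hub set* $H_k$ consists of its first $\min\{K+1,\lceil C_0L(K+1)2^{1-k}\rceil\}$ actions. Set $H_0=\emptyset$.

For a context-price pair $\zeta=(x,\lambda)$, rank the actions by decreasing $s(x,a)-\lambda c(x,a)$. The first is the *leader* $b(\zeta)$. Let $g(\zeta,a)$ be the gap of $a$ to the leader in this score, and put $r(\zeta,a)=\delta+g(\zeta,a)$. An action other than the leader is *eligible* if its gap is at most $40$. Each eligible action receives a class and a parent $h(\zeta,a)$:

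- If the leader is the control, we call $\zeta$ *idle*. The class is $0$ and the parent is the control.
- Otherwise, an action with rank in $(2^{k-1},2^k]$ has class $k$. Its parent is the member of the top $2^{k-1}$ actions that comes first in the random order.

Following parents reaches the leader in at most $J$ steps, through distinct classes and nonincreasing gaps. We estimate the contrasts $\mu(\zeta,a)=\tau_a(x)-\tau_{h(\zeta,a)}(x)$.

If the parents' parameters were known, the regressions would decouple. We therefore enumerate these parameters and test the guesses. Tests in class $k$ have variance of order $2^k$, but only $\widetilde O(Kd\,2^{-k})$ parameters need guessing. The product is $\widetilde O(Kd)$ in every class.

### 4.3 Sampling and Score Update

Put $q_0=\rho/K$ and $q_k=2^{1-k}/J$ for $k\ge1$. Define the grid $\Theta=\{v\in(Td)^{-1}\mathbb Z^d:\|v\|_\infty\le2\beta\}$, and let
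$$\bar N=2d\log(1+T)\,\big(\beta/(\nu\delta)\big)^2,\qquad M=9\varepsilon^2\bar N(K+1).$$
Set $Q=1$ if $9\varepsilon^2\bar N\le1$, and $Q=\lceil C_0Le^{M/2}\rceil$ otherwise.

**Algorithm 2 (one epoch).**

1. **Initialize.** Set $\lambda_1=0$ and $V_{k,a}=I_d$ for all $k,a$.

2. **Play.** For $t=1,\dots,n$, let $\zeta_t=(X_t,\lambda_t)$. An eligible action $a$ of class $k$ has width $w_t(a)=\|\phi_t\|_{V_{k,a}^{-1}}$. It is *unresolved* if $\beta w_t(a)>\nu r(\zeta_t,a)$. Let $W_t$ be the largest unresolved width, or $0$ if there is none. A fair coin selects the round type.
   - *Fit round.* If $W_t>0$, duel the widest unresolved action against its parent, and add $\phi_t\phi_t^\top$ to its $V_{k,a}$.
   - *Probe round.* Select at most one eligible action, choosing $a$ of class $k$ with probability $p_t(a)=q_k\delta/r(\zeta_t,a)$. Duel it against its parent. Set $\hat\mu_t(a)=\mathbf 1\{a\text{ selected}\}D_t/p_t(a)$.

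   If no duel occurs, play the leader. Let $\bar c_t$ be the round's cost averaged over the probe selection and the duel. Set $\lambda_{t+1}=[\lambda_t+\delta(\bar c_t-\rho)]_+$.

3. **List candidates for each class $k$.** If $Q=1$, take $\chi=0$. Otherwise draw $Q$ independent vectors $\chi$ with independent blocks $\chi_a\sim\mathcal N(0,V_{k,a}^{-1})$. For every $\chi$ and every $\vartheta\in\Theta^{H_k}$, extended by zero outside $H_k$, let $\tilde\theta_a$ be the point of $\Theta$ nearest to
$$V_{k,a}^{-1}\sum_t\phi_t\big(D_t+\phi_t^\top\vartheta_{h(\zeta_t,a)}\big)+\chi_a.\tag{2}$$
The sum runs over the fit duels of $a$ in class $k$. Add to the list $\mathcal U_k$ the function $u(\zeta,a)=\phi(x)^\top(\tilde\theta_a-\vartheta_{h(\zeta,a)})$, clipped to $[-2,2]$.

4. **Select.** For $u,v\in\mathcal U_k$ and a probe round $t$, let $a_t$ maximize $(|u-v|-6\nu r)(\zeta_t,a)$ over eligible actions of class $k$. Let $\mathcal T_{uv}$ contain the probe rounds where this maximum is positive, and let $\varsigma_t$ be the sign of $(u-v)(\zeta_t,a_t)$. Define
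$$\Phi(u,v)=\sum_{t\in\mathcal T_{uv}}\Big[\varsigma_t\big(u(\zeta_t,a_t)-\hat\mu_t(a_t)\big)-3\nu r(\zeta_t,a_t)\Big].$$
Choose $\hat u_k\in\arg\min_u\max_v\Phi(u,v)$.

5. **Update.** For eligible $a$, let $y(\zeta,a)$ be the sum of the selected contrasts along the path from $a$ to the leader, clipped to $[-2,2]$. Otherwise let $y(\zeta,a)=0$. Return
$$s'(x,a)=\frac1n\sum_{t=1}^n\big[y((x,\lambda_t),a)-y((x,\lambda_t),0)\big].$$

The probe probabilities sum to at most one, since class $k\ge1$ has at most $2^{k-1}$ members. The output satisfies $|s'|\le4$ and $s'(\cdot,0)=0$.

### 4.4 Epoch Schedule and Budget Control

For this algorithm, replace $\varepsilon$ by $\max\{\varepsilon,1/T\}$. This changes the rate in Theorem 2 by at most a constant factor. For a constant $C_1$ large relative to $C_0$, put
$$\delta(n)=C_1L^3\left[\sqrt{\frac{Kd}{\rho n}}+\varepsilon+\min\left\{\varepsilon\sqrt d,\Big(\frac{\varepsilon^2K^2d}{\rho^2n}\Big)^{1/4}\right\}\right].\tag{3}$$
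Let $n_i=\lfloor T/2^i\rfloor$, and let $i_*$ be the largest $i\ge1$ with $\delta(n_i)\le1$. Starting from $s=0$, run epochs of lengths $n_{i_*},\dots,n_1$ with accuracies $\delta(n_i)$. Play the control in the remaining rounds, or in all rounds if $i_*$ does not exist. At the first unaffordable proposal, switch permanently to the control.

## 5 Theoretical Analysis

All lower bounds use unit costs and hold even if the context law is known. The noise is common to all actions and is $\mathcal N(0,\sigma^2)$ clipped to $[-1,1]$, with $\sigma^2=1/(8L)$. It therefore also meets the action-independence condition of [1]. Removing the clipping changes the law of a run by at most $2T^{-3}$ in total variation, where algorithms are extended to unbounded outcomes in any feasible way.

### 5.1 Regret of Certified Algorithms

**Theorem 1 (Price of the baseline under certification).** Let $2\le K\le d/2$ and $B=T\ge(Kd)^5$. Put
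$$\mathsf r_0=\sqrt{KdT}+\sqrt d\,\varepsilon T,\qquad\mathsf r_1=\mathsf r_0+\sqrt{Kd\,\varepsilon}\;T^{3/4}.$$

(a) Among algorithms that are $\kappa_0$-certified for $\mathcal I_\varepsilon$, the minimax regret over $\mathcal I_\varepsilon$ lies between $c_0\kappa_0\mathsf r_1/L$ and $CL^{3/2}\mathsf r_1$.

(b) The same statement holds for $\mathcal I_\varepsilon^0$, with $\mathsf r_0$ in place of $\mathsf r_1$.

At $\varepsilon=\sqrt{K/T}$, the two rates are $K^{3/4}\sqrt{dT}$ and $\sqrt{KdT}$. The larger regret is incurred on an exactly linear instance with zero baseline. It comes entirely from the need to rule out other instances.

For the product bound in the introduction, suppose certified algorithms achieve $U\sqrt T+\alpha\varepsilon T$ for every $\varepsilon$, with $\alpha\ge1$ and $U\le Kd$. Part (a) at $\varepsilon=U/(\alpha\sqrt T)$ gives $U\alpha\ge c_0\kappa_0^2Kd/L^2$.

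The lower bounds rest on one lemma.

**Lemma 1 (Contexts that cannot be certified).** Let the instance $I_0$ have $N\le T$ equally likely contexts. Suppose that in each context $e$, one action $a_e$ beats all others by at least $\Delta$. Call a context-action pair *far* if its gap is at least $N\Delta$.

Suppose that for each $e$ the class contains an instance $I_e$, with the same context law and features, such that:

- $a_e$ is not optimal at $e$ under $I_e$;
- the mean outcomes of $I_e$ and $I_0$ differ by at most $4\Delta$, and differ only at context $e$ or at far pairs.

If $\Delta\le\sigma\sqrt{N/T}/50$, then every $\kappa_0$-certified algorithm has regret at least $\kappa_0\Delta T/4$ on $I_0$.

*Proof.* We may assume that the regret is at most $\Delta T$. The expected number of far plays under $I_0$ is then at most $T/N$, and at most $2T/N$ with unclipped noise. By the chain rule, the KL divergence from the unclipped run under $I_0$ to that under $I_e$ is at most
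$$\frac{(4\Delta)^2}{2\sigma^2}\cdot\frac{3T}N\le\frac{24}{2500}.$$
By Pinsker's inequality, the clipped runs are within $0.07+4T^{-3}\le0.15$ in total variation.

Let $F_e$ be the event that $\pi_t(a_e)>1-\kappa_0$ in some round with $X_t=e$. It has probability at most $1/10$ under $I_e$, hence at most $1/4$ under $I_0$.

The number $n_e$ of arrivals of $e$ satisfies $\mathbb En_e^2\le2(T/N)^2$. Cauchy–Schwarz gives $\mathbb E\sum_en_e\mathbf 1_{F_e}\le T/\sqrt2$. So at least $T/4$ rounds, in expectation, have $\pi_t(a_{X_t})\le1-\kappa_0$. Each has conditional expected regret at least $\kappa_0\Delta$. ∎

*Proof of Theorem 1.* The upper bounds are proved in Appendix A. We prove the lower bounds one term at a time. We use the standard estimate, for a uniform unit vector $v\in\mathbb R^p$ and a fixed $u$,
$$\mathbb P\big(|\langle u,v\rangle|>x\|u\|_2\big)\le2e^{-px^2/2}.\tag{4}$$

*The term $\sqrt d\,\varepsilon T$.* By (4), there are $N=T$ unit vectors $v_e\in\mathbb R^{d-1}$ with pairwise inner products at most $C\sqrt{L/d}$ in absolute value. Take $\phi(e)=(1,v_e)/\sqrt2$ and $\Delta=c_0\sigma\varepsilon\sqrt d$. Under $I_0$, let $\tau_1\equiv\Delta$, and let all other effects and the baseline vanish.

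Under $I_e$, change only $\tau_1(e)$, to $-\Delta$. The parameter $\theta_1=\sqrt2\Delta(1,-2v_e)$ has norm at most one and error at most $C\Delta\sqrt{L/d}\le\varepsilon$. So Lemma 1 applies within $\mathcal I^0_\varepsilon$.

*A common instance for the other two terms.* Take a graph on the priced actions. Attach to each edge $\{a,b\}$, $a<b$, an orthonormal family of $m$ vectors in $\mathbb R^{d-K}$. Each such vector $v_e$ defines one context $e$, and $N$ is their total number. With $\gamma=1/(4\sqrt K)$, put
$$\Delta=\frac{c_0}L\sqrt{\frac NT},\qquad\phi(e)=\tfrac12\big(v_e,\ \mathbf e_a+(1-\Delta/\gamma)\mathbf e_b\big),\qquad\theta_i=(0,\,2\gamma\mathbf e_i).$$
Since $N\le K^2d$ and $T\ge(Kd)^5$, we have $N\Delta\le c_0\sqrt K/d\le\gamma/2$.

Let $I_0$ be exactly linear with $f\equiv0$. At a context on the edge $\{a,b\}$, the effects are $\tau_a=\gamma$, $\tau_b=\gamma-\Delta$, and zero otherwise. Every action other than the two endpoints is therefore far.

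Fix a context $e$ on the edge $\{a,b\}$. The instance $I_e$ will have parameters $\theta_i+(2\psi_i,0)$, where
$$\psi_b=2\Delta v_e,\qquad\psi_a=0,\qquad\|\psi_i\|_2\le2\Delta\ \text{ for all }i.$$
The stacked norm is at most $1/2+4\Delta\sqrt K\le1$. The linear prediction for action $i$ at context $e'$ shifts by $\langle\psi_i,v_{e'}\rangle$. Unless stated otherwise, the effects of $I_e$ equal these predictions and its baseline is zero. Thus $b$ overtakes $a$ at $e$, and neither moves at the other contexts of this edge.

*The term $\sqrt{KdT}$.* Use a maximum matching, $m=d-K$, and $\psi_i=0$ for $i\ne b$. Then $N\ge Kd/8$. Each $I_e$ is exactly linear with zero baseline, and Lemma 1 applies within $\mathcal I_\varepsilon^0$. This completes the lower bound in (b).

*The term $\sqrt{Kd\,\varepsilon}\,T^{3/4}$.* This term is at most $\mathsf r_0$ unless $1\le\varepsilon\sqrt T\le K$. In that range, use the complete graph and
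$$m=\big\lfloor\varepsilon d\sqrt T/(2K)\big\rfloor\in[1,d/2].$$
Then $N=m\binom K2\asymp\varepsilon Kd\sqrt T$, so $\Delta T\asymp\sqrt{Kd\,\varepsilon}\,T^{3/4}/L$.

Draw the orthonormal families independently and uniformly. Let $P_{ij}$ project onto the span of the family on $\{i,j\}$, and set
$$\psi_i=P_{bi}\psi_b\qquad(i\ne a,b).$$
We show that the endpoints' mean outcomes can be kept fixed on every other edge.

First let $e'$ lie on an edge $\{b,i\}$ with $i\ne a$. Since $P_{bi}v_{e'}=v_{e'}$, both endpoints shift by the same amount $\langle\psi_b,v_{e'}\rangle$. The baseline
$$f(e')=-\langle\psi_b,v_{e'}\rangle$$
cancels this shift exactly.

Next let $e'$ lie on an edge that does not contain $b$, and let $i\ne a$ be an endpoint. The objects $v_e$, $P_{bi}$, and $v_{e'}$ come from three different edges, so they are independent. Apply (4) to the $m$ coordinates of $P_{bi}v_e$, and then to $v_{e'}$. By a union bound, with positive probability, for all such $e,e',i$,
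$$\|P_{bi}v_e\|_2\le C\sqrt{\frac{mL}d},\qquad|\langle\psi_i,v_{e'}\rangle|\le\frac{C\Delta L\sqrt m}d\le\frac{Cc_0\,mK}{d\sqrt T}\le\varepsilon,$$
provided $c_0$ is small enough. Fix families with this property. On these edges, leave the endpoints' effects at their values under $I_0$, which Assumption 3 permits.

Outside $e$, only far pairs have changed, each by at most $4\Delta$. Lemma 1 applies within $\mathcal I_\varepsilon$ and completes the lower bound in (a). ∎

### 5.2 Minimax Regret Under a Budget

**Theorem 2 (Minimax regret).** Put
$$\mathsf r=\sqrt{KdB}+\varepsilon B+\min\Big\{\sqrt d\,\varepsilon B,\ \sqrt{\varepsilon BK\sqrt{dT}}\Big\}.$$

(a) If $B\le T/2$, every algorithm has $R(T)\ge c_0\mathsf r/L$ on some instance of $\mathcal I^0_\varepsilon$.

(b) For every $B\le T$, the algorithm of Sections 4.2–4.4 has $R(T)\le CL^3\mathsf r$ on every instance of $\mathcal I_\varepsilon$.

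No relation between $K$ and $d$ is required. Up to logarithms, the coefficient of $\varepsilon B$ is $(K\sqrt{dT}/(\varepsilon B))^{1/2}$, clipped to $[1,\sqrt d]$. Part (a) has a known baseline and part (b) an arbitrary one, so the two problems have the same minimax rate.

At $B=T$ and $\varepsilon=\sqrt{K/T}$, part (b) gives $\widetilde O(\sqrt{KdT})$. This beats every certified algorithm in Theorem 1(a) by $K^{1/4}$, up to logarithms. Each alternative in that proof changes the best action at only one of $N$ contexts. A certified algorithm must exclude each of them, although overlooking one would cost little. Appendices B and C prove Theorem 2.

## 6 Conclusion

An arbitrary baseline and a misspecified CATE interact. A certified learner pays an additional $\sqrt{Kd\,\varepsilon}\,T^{3/4}$ for their combination, and grouped elimination shows that this price is sharp. A learner that gives up certification avoids the price and attains the known-baseline rate under a hard budget.

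The bounds concern expected regret with known $\varepsilon$ and no offline log, and they are tight only up to logarithms. Theorem 1 leaves open the certified rate for $K\gg d$, for short horizons, and for binding budgets. Algorithm 1 runs in polynomial time, but Algorithm 2 enumerates exponentially many candidates. We do not know whether the rate of Theorem 2 can be attained efficiently.

## Ethical Considerations

Certification protects individual users: with high probability, anyone who is served deterministically receives their best action. Algorithm 2 controls only aggregate regret and may repeatedly give a rare type of user an inferior offer. The gap between the two theorems measures the cost of this protection and is not a recommendation to drop it.

# Appendix

## A Ridge Estimates and the Upper Bounds in Theorem 1

**Lemma A.1 (Fixed-design ridge regression).** Let $\alpha\in\{1,2\}$. Let $u_1,\dots,u_n\in\mathbb R^p$ be deterministic, with $\|u_i\|_2^2\le\alpha$. Put $V_i=\alpha I+\sum_{l\le i}u_lu_l^\top$ and $V=V_n$.

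(a) $\sum_i\|u_i\|^2_{V_{i-1}^{-1}}\le2p\log(1+n)$.

(b) Let $y_i=u_i^\top\theta+e_i+\xi_i$. Assume $\|\theta\|_2\le1$, the $e_i$ are deterministic, and the $\xi_i$ are independent, centered, and bounded by $8$. Put $\hat\theta=V^{-1}\sum_iu_iy_i$ and $\mathsf b=V^{-1}\sum_iu_ie_i$. Then $\|\mathsf b\|_V\le\|e\|_2$. For each fixed $v$, with probability at least $1-T^{-10}$,
$$|v^\top(\hat\theta-\theta-\mathsf b)|\le C\sqrt L\,\|v\|_{V^{-1}}.$$

*Proof.* Part (a) is the elliptical potential lemma [24, Lemma 11]. For (b), let $U$ have rows $u_i^\top$. Then $UV^{-1}U^\top\preceq I$, which bounds $\mathsf b$. Moreover,
$$\hat\theta-\theta-\mathsf b=V^{-1}\Big(\sum_iu_i\xi_i-\alpha\theta\Big).$$
The regularization contributes at most $\sqrt2\|v\|_{V^{-1}}$. Hoeffding's inequality bounds the noise term, because $\sum_i(v^\top V^{-1}u_i)^2\le\|v\|_{V^{-1}}^2$. ∎

*Proof of the upper bounds in Theorem 1.* Given the contexts, attach an independent copy of the duel coin and potential outcomes to each round and level. Use the copy at the level where the round ends. This leaves the law of the run unchanged. Conditional on the contexts and the copies below level $j$, the rounds and pairs stored at level $j$ are deterministic, and their noises are independent. So Lemma A.1 applies to each regression.

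Every observation stored at level $j$ has width above $2^{-j}$. Each regression at that level therefore holds at most $CLGd\,4^j$ observations. A union bound gives an event of probability at least $1-1/T$ on which every prediction used in Step 4 has error at most
$$\Big(C\sqrt L+2\varepsilon\sqrt{CLGd\,4^j}\Big)2^{-j}+2\varepsilon\le\omega_j.$$
On this event, no best action is eliminated, and every member of $\mathcal B^j$ has gap at most $2\omega_{j-1}$. An action receives probability above $1/2$ only as a singleton, so the algorithm is certified.

Put $S=K^2d/G$ and $j_*=\lceil\frac12\log_2(T/S)\rceil$. There are at most $4K^2/G^2$ regressions per level, so level $j$ stores at most $CLS\,4^j$ rounds. Hence
$$R(T)\le CL^{3/2}S\,2^{j_*}+C\sqrt L\,T\big(2^{-j_*}+\varepsilon\sqrt{Gd}\big)+2\le CL^{3/2}\Big(K\sqrt{dT/G}+\sqrt{Gd}\,\varepsilon T\Big).$$
Taking $G=\min\{K,\lceil K/(\varepsilon\sqrt T)\rceil\}$, with $G=K$ when $\varepsilon=0$, proves the upper bound in (a).

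For (b), keep one $d$-dimensional regression per priced action and level, and take $G=1$ in $\omega_j$. In Step 2, if an active priced action $a$ has width above $2^{-j}$, duel it against any other active action. Store the response $2\cdot\mathbf 1\{A_t=a\}Y_t$, whose mean is $\tau_a(X_t)$ because $f\equiv0$. Step 4 uses differences of the fitted effects. The same argument, now with $S=Kd$, gives $CL^{3/2}\mathsf r_0$. ∎

## B Proof of Theorem 2(a)

Fix integers $1\le N\le B$ and $2\le G\le T/B$. Take $N$ groups of $G$ contexts, each context with probability $B/(NT)$. Put the remaining mass on a context with zero features and effects, and let $f\equiv0$.

In each group, independently and uniformly, mark one of the $m=GK$ pairs of a context and a priced action. Marked pairs have effect $\Delta$, and all other effects are zero. The fluid benchmark is $\Delta B$. Features will be chosen independently of the marks.

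**Lemma B.1.** If $\Delta\le c_0\sigma\sqrt{Nm/B}$, then with unclipped noise every algorithm plays marked pairs at most $3B/4$ times in expectation.

*Proof.* Put $U=\lceil128B/N\rceil$. At most $N/128$ groups receive more than $U$ priced plays. The arrival count of each marked context has second moment at most $2(B/N)^2$. By Cauchy–Schwarz, these groups contribute at most $B/8$ marked plays in expectation.

Now fix a group, and condition on the features and the other marks. Let $n_i$ count the plays of pair $i$ among the group's first $U$ priced plays. Put $F_i=n_i-m^{-1}\sum_ln_l$. Then $\sum_iF_i=0$, and each $F_i$ ranges in an interval of length $U$.

Stop the run at the group's $U$th priced play or at time $T$. Let $\mathbb P_i$ be its law when $i$ is marked, and $\mathbb P_0$ its law when the group has no mark. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\Delta^2\mathbb E_0n_i/(2\sigma^2)$. Pinsker's and Jensen's inequalities give
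$$\frac1m\sum_i\mathbb E_iF_i\le U\sqrt{\frac{\Delta^2U}{4\sigma^2m}}\le\frac B{8N}.$$
Summing over groups, the expected number of marked plays is at most $B/m+B/8+B/8\le3B/4$. ∎

Regret on these instances lies in $[0,\Delta B]$, and clipping changes it by at most $\Delta B/16$. Suppose the random instance belongs to $\mathcal I^0_\varepsilon$ with probability at least $15/16$. Then some member of $\mathcal I^0_\varepsilon$ has regret at least $\Delta B/8$. We apply this three times. Unless stated otherwise,
$$\theta_a=\Delta\sum_{x:\,(x,a)\text{ marked}}\phi(x).$$

*The term $\sqrt{KdB}$.* Take $N=\lfloor d/2\rfloor$, $G=2$, orthonormal features, and $\Delta=c_0\sigma\sqrt{Kd/B}$. The effects are exactly linear, and $\|\theta\|_2^2=N\Delta^2\le Kd^2/B\le1$.

*The term $\varepsilon B$.* Take $N=\lfloor B\rfloor$, $G=2$, $\Delta=c_0\sigma\varepsilon$, and $\theta=0$.

*The minimum.* Take independent uniform unit vectors as features, and set
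$$G=\lfloor T/B\rfloor,\qquad N=\max\Big\{K,\big\lceil\varepsilon B\sqrt{d/T}\big\rceil\Big\},\qquad\Delta=\frac{c_0\varepsilon}L\sqrt{\frac{Kd}N}.$$
The standing conditions give $N\le B$. The hypothesis of Lemma B.1 follows from $N\ge\varepsilon B\sqrt{d/T}$.

If $\Delta\le\varepsilon$, use $\theta=0$. Otherwise, apply Chernoff's bound to the marks and the sub-Gaussian bound (4) to the features. With probability at least $15/16$, each action has at most $CLN/K$ marks, and for all $(x,a)$,
$$|\phi(x)^\top\theta_a-\tau_a(x)|=\Delta\Big|\sum_{x'\ne x:\,(x',a)\text{ marked}}\langle\phi(x),\phi(x')\rangle\Big|\le C\Delta L\sqrt{\frac N{Kd}}\le\varepsilon.$$
On this event, $\|\theta\|_2^2\le N\Delta(\Delta+\varepsilon)\le2N\Delta^2\le\varepsilon^2Kd\le1$. Finally, $\Delta B$ is at least $c_0/L$ times the minimum in $\mathsf r$. ∎

## C Proof of Theorem 2(b)

Until the last paragraph, we analyze the run without the final budget switch. Fix an epoch and condition on its input score $s$. By (3),
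$$\rho n\delta^2\ge C_1^2L^6Kd,\qquad4\varepsilon\le\nu\delta.\tag{5}$$
Let $\mathcal G$ be generated by the epoch's random order, contexts, and round types. The price update uses averaged costs, so all prices, widths, and fit pairs are $\mathcal G$-measurable. Given $\mathcal G$, the remaining randomness is independent across rounds.

**Lemma C.1 (Pacing and exploration).** Put $\Lambda=44/c_{\min}+1$. On every path, at most $C\rho n$ rounds are not idle, each $V_{k,a}$ is updated at most $\bar N$ times, and
$$\sum_t\bar c_t\le\rho n(1+\Lambda\delta),\qquad\sum_t\lambda_t(\rho-\bar c_t)\le C\rho n\delta,\qquad\beta\sum_{t\text{ fit}}W_t\le\frac{CL^4Kd}\delta.$$
Moreover, $\mathbb E\sum_tg(\zeta_t,A_t)\le C\rho n\delta$.

*Proof.* Above price $44/c_{\min}$, the control leads and no action is eligible. Thus $\lambda_t\le\Lambda$. Telescoping the update gives $\sum_t\bar c_t\le\rho n+\Lambda/\delta$, and (5) yields the first inequality. A round that is not idle has $\bar c_t\ge c_{\min}/2$, which bounds the number of such rounds. Telescoping the squared update gives
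$$\sum_t\lambda_t(\rho-\bar c_t)\le\frac\delta2\sum_t(\bar c_t-\rho)^2\le\frac\delta2\sum_t(\bar c_t+\rho)\le C\rho n\delta.$$

Every positive $W_t$ exceeds $\nu\delta/\beta$. Lemma A.1(a) then bounds the number of updates by $\bar N$. It also gives $\sum_{t\text{ fit}}W_t^2\le CL^2Kd$, and the third inequality follows.

Both actions in a fit duel have gap at most $\beta W_t/\nu$. These gaps total at most $CL^5Kd/\delta\le C\rho n\delta$. A probe round has expected gap at most $\sum_ap_t(a)g(\zeta_t,a)$. This is at most $\rho\delta$ in an idle round and at most $\delta$ otherwise. ∎

**Lemma C.2 (A good candidate).** Fix a class $k$. With probability at least $1-T^{-2}$, some $u^\star\in\mathcal U_k$ satisfies, for every round $t$ and every eligible $a$ of class $k$,
$$|u^\star-\mu|(\zeta_t,a)\le2\nu r(\zeta_t,a)+\beta W_t.$$

*Proof.* Suppose first that $k\ge1$. As $\lambda$ varies, a fixed context has at most $(K+1)^2$ rankings, and these do not depend on the random order. A fixed set of $2^{k-1}$ actions misses $H_k$ with probability at most $e^{-C_0L}$. So with probability at least $1-T^{-3}$, every class-$k$ parent in the epoch lies in $H_k$. For $k=0$, the parent is the control and $\vartheta_0=\theta_0=0$.

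Condition on $\mathcal G$ and this event. Choose $\vartheta$ with $\|\vartheta_h-\theta_h\|_2\le1/T\le\varepsilon$ for all $h\in H_k$. Each response in (2) then has mean within $3\varepsilon$ of $\phi_t^\top\theta_a$. By Lemma A.1(b), the bias $\mathsf b_a$ of this regression satisfies
$$\|\mathsf b_a\|_{V_{k,a}}^2\le9\varepsilon^2\bar N.$$

Let $\mathcal K$ be the set of block vectors $(v_a)$ such that $|u^\top v_a|\le\frac\beta2\|u\|_{V_{k,a}^{-1}}$ for every $a$ and every $u\in\{\phi_1,\dots,\phi_n,\mathbf e_1,\dots,\mathbf e_d\}$. With probability at least $1-T^{-3}$, the ridge error minus $\mathsf b$ lies in $\mathcal K$.

If $Q=1$, then $\mathsf b\in\mathcal K$. Otherwise, Gaussian tail bounds give $\mathbb P(\chi\in\mathcal K)\ge1/2$. Since $\mathcal K$ is symmetric, averaging the Gaussian density ratio at $v$ and $-v$ gives
$$\mathbb P(\chi+\mathsf b\in\mathcal K)\ge\exp\Big(-\tfrac12\sum_a\|\mathsf b_a\|^2_{V_{k,a}}\Big)\,\mathbb P(\chi\in\mathcal K)\ge\tfrac12e^{-M/2}.$$
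So one of the $Q$ draws succeeds with probability at least $1-T^{-3}$.

In either case, some choice of (2) differs from $\theta$ by an element of $2\mathcal K$. Its coordinates are at most $1+\beta\le2\beta$ in absolute value, so rounding changes predictions by at most $\varepsilon$. Widths only decrease during the epoch. The resulting candidate therefore has error at most $\beta w_t(a)+4\varepsilon$. The claim follows from (5) and the definition of $W_t$. ∎

Define the excess error
$$\ell_k(u,\zeta)=\max_a\big(|u-\mu|-8\nu r\big)_+(\zeta,a)\in[0,4].$$
The maximum runs over eligible actions of class $k$ and is zero if there are none. Put $\bar\ell_k(u,\lambda)=\mathbb E_X\ell_k(u,(X,\lambda))$ for a fresh context $X$.

**Lemma C.3 (Selection).** $\mathbb E\sum_{k=0}^J\sum_{t=1}^n\bar\ell_k(\hat u_k,\lambda_t)\le C\rho n\delta$.

*Proof.* Fix $k$. Condition on $\mathcal G$, the fit data, and the Gaussian draws. This fixes $\mathcal U_k$ and leaves the probe rounds independent.

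The variable $\hat\mu_t(a)-\mu(\zeta_t,a)$ is centered, bounded by $8/p_t(a)$, and has variance at most $36/p_t(a)$. Put $\eta=\nu q_k\delta/36$. Then $36\eta/p_t(a)=\nu r(\zeta_t,a)\le1$. Apply Chernoff's method with $e^x\le1+x+x^2$ for $|x|\le1$. With probability at least $1-T^{-2}$, for all $u,v\in\mathcal U_k$,
$$\Big|\sum_{t\in\mathcal T_{uv}}\varsigma_t(\hat\mu_t-\mu)\Big|\le\nu\sum_{t\in\mathcal T_{uv}}r+\Upsilon_k,\qquad\Upsilon_k=\eta^{-1}\log\big(2|\mathcal U_k|^2T^2\big).$$
Here and below, summands are evaluated at $(\zeta_t,a_t)$.

Put $\Omega=\beta\sum_{t\text{ probe}}W_t$. On the event of Lemma C.2, $\Phi(u^\star,v)\le\Omega+\Upsilon_k$ for every $v$. By the choice of $\hat u_k$,
$$\Omega+\Upsilon_k\ge\Phi(\hat u_k,u^\star)\ge\sum_{t\in\mathcal T_{\hat u_ku^\star}}\big(|\hat u_k-u^\star|-6\nu r\big)-\Omega-\Upsilon_k.$$
The triangle inequality now gives
$$\sum_{t\text{ probe}}\ell_k(\hat u_k,\zeta_t)\le3\Omega+2\Upsilon_k.\tag{6}$$
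If $k=0$ and $Q=1$, the list is $\{u^\star\}$. Then (6) holds with $\Upsilon_0=0$, and we use this value.

Next we pass to fresh contexts, conditioning only on the random order. There are at most $|\Theta|^{2(K+1)}\le e^{CKdL}$ possible candidates. For a fixed candidate $u$, the variable $y_t=\mathbf 1\{t\text{ probe}\}\ell_k(u,\zeta_t)/4$ lies in $[0,1]$. Its mean given the past is $\bar\ell_k(u,\lambda_t)/8$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar\ell_k(u,\lambda_t)/16-y_t)$ is a supermartingale. Markov's inequality and a union bound give, with probability at least $1-T^{-2}$,
$$\sum_t\bar\ell_k(\hat u_k,\lambda_t)\le4\sum_{t\text{ probe}}\ell_k(\hat u_k,\zeta_t)+CKdL.\tag{7}$$

It remains to bound $\Omega$ and $\Upsilon_k$. The round type is drawn after $W_t$ is determined. Lemma C.1 therefore gives $\mathbb E\Omega\le CL^4Kd/\delta$.

For $k\ge1$, we have $\log|\mathcal U_k|\le CdL|H_k|+\log Q$, together with $2^{k-1}|H_k|\le CLK$ and $2^{k-1}\le K$. If $Q>1$, then $M>1$ and
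$$L+\log Q\le CLM\le CL^5\varepsilon^2Kd/\delta^2.$$
Consequently,
$$\sum_k\Upsilon_k\le\frac{CL^5Kd}\delta+\mathbf 1\{Q>1\}\,\frac{CL^8\varepsilon^2K^2d}{\rho\delta^3}.$$
The first term is at most $C\rho n\delta$ by (5). If $Q>1$, then $\delta<CL^2\varepsilon\sqrt d$. For large $C_1$, the minimum in (3) must then be its second entry. Hence $\delta^4\ge L^{12}\varepsilon^2K^2d/(\rho^2n)$, and the second term is also at most $C\rho n\delta$.

Sum (6) and (7) over $k$. The failure events contribute at most $CLn/T^2$ to the expectation. ∎

Write $\mathrm{Reg}_s(\pi)=\sup_\Pi V_s-V_s(\pi)$. Let $\mathcal E(s)$ be the least $e\ge0$ such that, for all $\pi\in\Pi$,
$$\mathrm{Reg}_\tau(\pi)\le2\,\mathrm{Reg}_s(\pi)+e,\qquad\mathrm{Reg}_s(\pi)\le2\,\mathrm{Reg}_\tau(\pi)+e.$$

**Lemma C.4 (One epoch).** The epoch has expected regret at most $n\mathcal E(s)+C\rho n\delta$. Its output satisfies $\mathbb E\,\mathcal E(s')\le\frac3{20}\mathcal E(s)+C\rho\delta$.

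*Proof.* Every policy in $\Pi$ plays a priced action with probability at most $\rho/c_{\min}$. Let $\bar\pi(a\mid x)=n^{-1}\sum_t\mathbb P(A_t=a\mid X_t=x)$. Let $\pi^\circ$ follow $\bar\pi$ with probability $1/(1+\Lambda\delta)$ and play the control otherwise. By Lemma C.1, $\pi^\circ\in\Pi$. Under either $s$ or $\tau$, the values of $\pi^\circ$ and $\bar\pi$ differ by at most $C\rho\delta$.

Define
$$\mathcal D(\lambda)=\lambda\rho+\mathbb E_X\max_a\big[s(X,a)-\lambda c(X,a)\big],\qquad\Gamma=\frac1n\sum_t\mathcal D(\lambda_t)-\sup_\Pi V_s.$$
Weak duality gives $\Gamma\ge0$. Since $X_t$ is independent of $\lambda_t$,
$$\mathbb E\sum_t\mathcal D(\lambda_t)=nV_s(\bar\pi)+\mathbb E\sum_t\big[g(\zeta_t,A_t)+\lambda_t(\rho-\bar c_t)\big].$$
Lemma C.1 yields $\mathbb E\Gamma+\mathrm{Reg}_s(\pi^\circ)\le C\rho\delta$. Thus $\mathrm{Reg}_\tau(\pi^\circ)\le\mathcal E(s)+C\rho\delta$, which proves the first claim.

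For the second claim, sum the errors along the path to the leader. Since $8\nu J=1/20$,
$$\big|y(\zeta,a)-\tau_a(x)+\tau_{b(\zeta)}(x)\big|\le\frac{g(\zeta,a)+\delta\mathbf 1\{a\ne b(\zeta)\}}{20}+\sum_k\ell_k(\hat u_k,\zeta).\tag{8}$$
This also holds for the leader, whose error is zero, and for actions with gap above $40$, whose error is at most $2$. For $\pi\in\Pi$,
$$\frac1n\sum_t\mathbb E_{X,A\sim\pi}\,g((X,\lambda_t),A)\le\frac1n\sum_t\mathcal D(\lambda_t)-V_s(\pi)=\mathrm{Reg}_s(\pi)+\Gamma.$$
Average (8) over $t$ and over $(X,A)\sim\pi$. For some number $v_0$ that does not depend on $\pi$,
$$|V_{s'}(\pi)-V_\tau(\pi)-v_0|\le\tfrac1{20}\mathrm{Reg}_s(\pi)+Z,$$
where
$$Z=\Gamma+\frac{\rho\delta}{c_{\min}}+\frac1n\sum_t\Big[\delta\,\mathbb P_X\big(b(X,\lambda_t)\ne0\big)+\sum_k\bar\ell_k(\hat u_k,\lambda_t)\Big].$$
Lemmas C.1 and C.3 give $\mathbb EZ\le C\rho\delta$.

Put $Z'=Z+\mathcal E(s)/20$. The value error is then at most $\mathrm{Reg}_\tau(\pi)/10+Z'$. Taking suprema over comparator policies gives
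$$0.9\,\mathrm{Reg}_\tau(\pi)-2Z'\le\mathrm{Reg}_{s'}(\pi)\le1.1\,\mathrm{Reg}_\tau(\pi)+2Z'.$$
Hence $\mathcal E(s')\le3Z'$. ∎

*Proof of Theorem 2(b).* By (3), $B\delta(T)\le CL^3\mathsf r$. Also $\delta(n)\le\sqrt{n'/n}\,\delta(n')$ whenever $n\le n'$. If $i_*$ does not exist, then $\delta(T)>1/2$, and playing the control has regret at most $B/c_{\min}\le CB\delta(T)$.

Otherwise, write $\delta_i=\delta(n_i)$, and let $e_i$ be the expected value of $\mathcal E$ at the start of epoch $i$. Maximality of $i_*$ gives $\delta_{i_*}>1/2$. Therefore
$$e_{i_*}=\mathcal E(0)\le2\rho/c_{\min}\le C\rho\delta_{i_*}.$$
Since $n_{i-1}\le3n_i$, Lemma C.4 gives
$$n_{i-1}e_{i-1}\le\tfrac12n_ie_i+C\rho n_i\delta_i.$$
The epochs thus have total regret at most $C\sum_i\rho n_i\delta_i\le CB\delta(T)$. By (5), at most $n_{i_*}+1+i_*\le3n_{i_*}$ rounds are left over. They add at most $C\rho n_{i_*}\delta_{i_*}$.

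Finally, restore the budget switch. Let $S_T$ be the total spend of the run without it. Lemma C.1 gives $\sum_t\bar c_t\le B+CB\delta(T)$. The difference $S_T-\sum_t\bar c_t$ is a sum of martingale differences with total variance at most $CB$. Hence
$$\mathbb E(S_T-B)_+\le CB\delta(T)+C\sqrt B\le CB\delta(T).$$
The two runs agree until the first unaffordable proposal, when more than $B-1$ has been spent. From that round on, the run without the switch plays at most $((S_T-B)_++1)/c_{\min}$ priced actions, each with effect at most one. The switch therefore adds at most $CB\delta(T)$ to the regret and enforces the budget on every path. ∎
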